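\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dil}[3]{[#1\!:\!#2]_{#3}}
\newcommand{\weak}[3]{\llbracket #1\!:\!#2\rrbracket_{#3}}
\title{Ethical Dilemmas and Minimal Hitting Sets:\\ A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Yew introduced a modality for the ethical dilemmas that a coalition faces under a limit on sacrifice. They gave a sound and strongly complete logical system for it in perfect information games that may be nondeterministic and may terminate. This paper presents a short, self-contained proof of their theorem for any set of agents and any sacrifice functions. The proof rests on one observation: among the sets that meet all dilemmas assigned by a maximal consistent set to a given coalition and limit, the minimal ones are deductively closed. The same construction shows that each unprovable formula fails in a game with finitely many states and actions.
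\end{abstract}

\section{Introduction}

In this paper we give a short proof of the completeness theorem for the logic of ethical dilemmas of \citet{ny21}. The idea can be seen in a small example. During a storm, the operator $a$ of a dam must open exactly one of three spillways. Each spillway spares one of three villages and floods the other two, as shown in Table~\ref{dam table}, where $p_i$ means that village $i$ is flooded.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\toprule
action & spillway 1 & spillway 2 & spillway 3\\ \midrule
forced statements & $p_2,p_3$ & $p_1,p_3$ & $p_1,p_2$\\
\bottomrule
\end{tabular}
\caption{The choices of the dam operator.}\label{dam table}
\end{table}

Every action of the operator either forces $p_1$ or forces $p_2$, although she can avoid each of these statements separately. Thus, she has a dilemma between them, written $[a\!:\!p_1,p_2]$. She also has dilemmas $[a\!:\!p_1,p_3]$ and $[a\!:\!p_2,p_3]$.

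Suppose now that the table is lost and only these three dilemmas are known. The statements forced by an action must include a member of each of the sets $\{p_1,p_2\}$, $\{p_1,p_3\}$, and $\{p_2,p_3\}$. In other words, they must form a {\em hitting set} of this family. The family has three {\em minimal} hitting sets, and they are exactly the three entries of the lost table.

A completeness proof has to solve the same problem: it must build a game out of a consistent list of dilemmas. We solve it in the same way. In our canonical game, each agent pays a cost and pledges a set of formulae. A transition is allowed when the pledges come true and each applicable dilemma of a coalition contains a formula pledged by one of its members. To avoid forcing any formula of a set $X$, a coalition pledges a minimal hitting set of its dilemmas that is disjoint from $X$.

The one real difficulty is that a pledge could {\em imply} a formula of $X$ without containing it. Lemma~\ref{closure lemma} rules this out by showing that minimal hitting sets are deductively closed. Its proof applies the Necessitation rule, the Combination axiom, and the Substitution rule once each. As a result, we need no preliminary derivations in the logical system, no iterated combinations of dilemmas, and no intermediate semantics. Beyond propositional reasoning, we use only Zorn's lemma and Lindenbaum's lemma. The language, the semantics, the axioms, and the theorem are those of Naumov and Yew, with no added restrictions.

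\section{Overview}

We begin by recalling the games, the syntax, and the semantics from \citep{ny21}, and we discuss related work. Next, we list the axioms and verify their soundness. The Completeness section contains the entire completeness argument, which consists of one construction and four lemmas. We finish with an application to finite games, on which the main proof does not depend.

\section{Strategic Game with Normalized Costs}

Fix a set $\A$ of agents and a set of propositional variables. Both may have any cardinality.

\begin{definition}\label{game}
A game $(W,\Delta,|\cdot|,M,\pi)$ consists of
\begin{enumerate}
\item a set $W$ of states and a set $\Delta$ of actions,
\item a cost $|d|^a_w\in[0,+\infty]$ for each $d\in\Delta$, $a\in\A$, and $w\in W$, normalized so that every agent has an action of cost $0$ in every state,
\item a mechanism $M\subseteq W\times\Delta^\A\times W$,
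\item a set $\pi(p)\subseteq W$ for each propositional variable $p$.
\end{enumerate}
\end{definition}

Elements of $\Delta^\A$ are called action profiles. Because $M$ is an arbitrary relation, a profile may lead to several states or to none.

\section{Syntax}

A {\em coalition} is a nonempty set of agents, and a {\em sacrifice function} is a map $s:\A\to[0,+\infty]$. Such functions are compared pointwise. The set $\Phi$ of formulae is generated by
$$
\phi:=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\dil{C}{X}{s},
$$
in which $C$ ranges over coalitions, $X$ over nonempty finite sets of formulae, and $s$ over sacrifice functions. The other Boolean connectives are the standard abbreviations. We drop the braces when listing the elements of $X$. We write $\vee X$ for the disjunction of these elements and $X\otimes Y$ for the set $\{\phi\wedge\psi\;|\;\phi\in X,\psi\in Y\}$.

\section{Semantics}

For a profile $\delta$, notation $|\delta|_w\le s$ means that $|\delta(a)|^a_w\le s(a)$ for all $a\in\A$. A {\em strategy} of a coalition $C$ is a function $t\in\Delta^C$. Its set of {\em outcomes} in state $w$ under sacrifice function $s$ is
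$$
O_w^s(t)=\{u\in W\;|\;(w,\delta,u)\in M\text{ for some profile $\delta$ that extends $t$ and satisfies }|\delta|_w\le s\}.
$$

\begin{definition}\label{sat}
The relation $w\Vdash\phi$ between states of a game and formulae is given by the following recursion:
\begin{enumerate}
\item $w\Vdash p$ iff $w\in\pi(p)$,
\item $w\Vdash\neg\phi$ iff $w\nVdash\phi$,
\item $w\Vdash\phi\to\psi$ iff $w\nVdash\phi$ or $w\Vdash\psi$,
\item $w\Vdash\dil{C}{X}{s}$ iff set $X$ is $(w,C,s)$-exhaustive and none of its nonempty proper subsets is.
\end{enumerate}
Here, a nonempty finite set $Y$ of formulae is $(w,C,s)$-exhaustive if for each strategy $t\in\Delta^C$ there is $\phi\in Y$ such that $u\Vdash\phi$ for all $u\in O^s_w(t)$.
\end{definition}

The two halves of item 4 are conditions 4(a) and 4(b) of Definition 4 in \citep{ny21}.

\section{Literature Review}

Theorems~\ref{soundness} and~\ref{completeness} below are due to \citet{ny21}, who refer to the full version of their paper \citep{ny19} for the completeness argument. We know of no other proof for this system. We did not have that part of the full version at hand, so we make no line-by-line comparison with it. Our recollection, which we have not confirmed, is that hitting sets appear there too, and we claim no priority for using them. What we offer is the short route to the theorem through Lemma~\ref{closure lemma} and Definition~\ref{canonical}.

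Several nearby systems describe the outcomes of individual actions. \citet{ge18} extend the coalition logic of \citet{p02} with a modality for what a strategy guarantees and what it leaves possible. Inquisitive modal logic \citep{cr15} can say that each of a family of sets of states supports one of several alternatives. \citet{c26} interprets this modality in games. Applied to an inquisitive disjunction, it expresses exhaustiveness for one agent without costs, and operation $\otimes$ corresponds to forming the resolutions of a conjunction. He proves completeness and the finite model property with the help of a theorem that represents neighborhood frames by games. His setting has finitely many agents, exactly one outcome for each profile, and no modalities for coalitions. \citet{cja26} prove representation theorems for the powers of coalitions in more general game frames. We use none of these results.

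Two of our ingredients have well-known sources. Formulae serve as actions in the canonical game of \citet{nt19}, where agents veto them. Our pledges are a variation on that device. The proof of Lemma~\ref{closure lemma} adapts the classical argument that, in a distributive lattice, an ideal maximal among those disjoint from a filter is prime \citep{dp02}.

\section{Weak Dilemma}

Following Naumov and Yew, we let the {\em weak dilemma} $\weak{C}{X}{s}$ stand for $\bigvee_{\varnothing\ne Z\subseteq X}\dil{C}{Z}{s}$. In particular, $\weak{C}{\phi}{s}$ is the formula $\dil{C}{\phi}{s}$. Every exhaustive set includes a minimal one, and every finite superset of an exhaustive set is exhaustive. Hence,
\begin{equation}\label{weak semantics}
w\Vdash\weak{C}{X}{s}\quad\text{iff}\quad X\text{ is $(w,C,s)$-exhaustive}.
\end{equation}

\section{Axioms}

The axioms of \citet{ny21} are the propositional tautologies in language $\Phi$ and all formulae of the following forms:
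\begin{enumerate}
\item Combination: $\dil{C}{X}{s}\to(\dil{C}{Y}{s}\to\weak{C}{X\otimes Y}{s})$,
\item Monotonicity: $\dil{C}{X}{r}\to\weak{D}{X}{s}$, where $C\subseteq D$ and $s\le r$,
\item Minimality: $\dil{C}{X}{s}\to\neg\dil{C}{Y}{s}$, where $\varnothing\ne Y\subsetneq X$,
\item No Alternatives: $\dil{C}{\phi}{s}\to\dil{D}{\phi}{s}$.
\end{enumerate}
The {\em theorems} are obtained from the axioms by Modus Ponens, Necessitation, and Substitution:
$$
\dfrac{\phi,\quad\phi\to\psi}{\psi}
\hspace{12mm}
\dfrac{\phi}{\dil{C}{\phi}{s}}
\hspace{12mm}
\dfrac{\{\phi\to\tau(\phi)\;|\;\phi\in X\}}{\dil{C}{X}{s}\to\weak{C}{\tau(X)}{s}},
$$
where $\tau:\Phi\to\Phi$ is any function. Notation $\Gamma\vdash\phi$ means that $\phi$ follows from the theorems and the members of set $\Gamma$ by Modus Ponens alone.

\begin{theorem}[strong soundness]\label{soundness}
If $\Gamma\vdash\phi$, then $\phi$ is satisfied in every state of every game in which all formulae of $\Gamma$ are satisfied.
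\end{theorem}
\begin{proof}
Tautologies are valid, and Modus Ponens preserves truth in a state. Thus, it suffices to show that the four axioms are valid and that the other two rules preserve validity. We read weak dilemmas by means of~(\ref{weak semantics}).

{\em Combination.} If $\phi\in X$ and $\psi\in Y$ are true in all outcomes of a strategy, then so is $\phi\wedge\psi\in X\otimes Y$.

{\em Monotonicity.} If $t\in\Delta^D$, then $O^s_w(t)\subseteq O^r_w(t|_C)$. A formula of $X$ that is true throughout the second set is true throughout the first.

{\em Minimality.} This is immediate from item 4 of Definition~\ref{sat}.

{\em No Alternatives and Necessitation.} A singleton has no nonempty proper subsets. Hence, $w\Vdash\dil{C}{\phi}{s}$ iff $u\Vdash\phi$ whenever $(w,\delta,u)\in M$ and $|\delta|_w\le s$. This condition does not mention $C$, and it holds if $\phi$ is valid.

{\em Substitution.} If $\phi\to\tau(\phi)$ is valid and $\phi$ is true in all outcomes of a strategy, then so is $\tau(\phi)$.
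\end{proof}

\section{Completeness}

We use Lindenbaum's lemma in the following form: if $\Gamma\nvdash\phi$, then some maximal consistent set includes $\Gamma$ and does not contain $\phi$. By Zorn's lemma, this holds for a language of any cardinality.

An action of the canonical game is a pair $(P,c)$ of a {\em pledge} $P\subseteq\Phi$ and a cost $c$. If $t$ is a strategy or a profile whose domain includes $D$, then $P_D(t)$ denotes the union of the pledges that the members of $D$ make under $t$.

\begin{definition}\label{canonical}
In the canonical game,
\begin{enumerate}
\item $W$ is the set of all maximal consistent subsets of $\Phi$, and $\pi(p)=\{w\in W\;|\;p\in w\}$,
\item $\Delta$ is the set of all pairs $(P,c)$ with $P\subseteq\Phi$ and $c\in[0,+\infty]$, and $|(P,c)|^a_w=c$,
\item $(w,\delta,u)\in M$ iff
\begin{enumerate}
\item $P_\A(\delta)\subseteq u$, and
\item $P_D(\delta)\cap Y\ne\varnothing$ for each formula $\dil{D}{Y}{r}\in w$ such that $|\delta|_w\le r$.
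\end{enumerate}
\end{enumerate}
\end{definition}
The costs are normalized because $(\varnothing,0)$ is an action.

For a state $w$, a coalition $C$, and a sacrifice function $s$, consider the family of finite sets
$$
\F(w,C,s)=\{Y\;|\;\dil{C}{Y}{s}\in w\}.
$$
A set $H\subseteq\Phi$ is a {\em hitting set} of this family if it meets every member of the family. It is {\em minimal} if none of its proper subsets is a hitting set. A maximal consistent set contains a disjunction iff it contains one of the disjuncts. Thus,
\begin{equation}\label{weak syntax}
\weak{C}{Y}{s}\in w\quad\text{iff}\quad Y\text{ includes a member of }\F(w,C,s).
\end{equation}
Consequently, for each hitting set $H$ of $\F(w,C,s)$,
\begin{equation}\label{hit}
\text{if }\weak{C}{Y}{s}\in w,\text{ then }H\cap Y\ne\varnothing.
\end{equation}

The next lemma is the key step of the proof.

\begin{lemma}\label{closure lemma}
If $H$ is a minimal hitting set of $\F(w,C,s)$ and $H\vdash\phi$, then $\phi\in H$.
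\end{lemma}
\begin{proof}
Let $\F=\F(w,C,s)$. If $\psi$ is a theorem, then $\{\psi\}\in\F$ by the Necessitation rule, and so $\psi\in H$. It remains to show that $H$ is closed under Modus Ponens.

Suppose that $\psi\in H$ and $\psi\to\chi\in H$, but $\chi\notin H$. Neither $H\setminus\{\psi\}$ nor $H\setminus\{\psi\to\chi\}$ is a hitting set. Hence, there are $Y,Z\in\F$ such that
$$
Y\cap H=\{\psi\}\qquad\text{and}\qquad Z\cap H=\{\psi\to\chi\}.
$$
Each conjunction in $Y\otimes Z$ propositionally implies a formula outside of $H$. Indeed, either one of its two conjuncts is outside of $H$, or the conjunction is $\psi\wedge(\psi\to\chi)$, which implies $\chi$. Let $\tau$ map each element of $Y\otimes Z$ to such a consequence and leave all other formulae unchanged.

By the Combination axiom and~(\ref{weak syntax}), there is a set $V\subseteq Y\otimes Z$ such that $\dil{C}{V}{s}\in w$. Then, $\weak{C}{\tau(V)}{s}\in w$ by the Substitution rule. Therefore, $H$ meets $\tau(V)$ by~(\ref{hit}), which contradicts the choice of $\tau$.
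\end{proof}

The next two lemmas describe what the strategies of the canonical game force.

\begin{lemma}\label{force lemma}
If $\dil{C}{X}{s}\in w$, then for each strategy $t\in\Delta^C$ there is a formula $\phi\in X$ that belongs to all states in $O^s_w(t)$.
\end{lemma}
\begin{proof}
If $O^s_w(t)$ is empty, take any element of the nonempty set $X$. Otherwise, there is $(w,\delta,u)\in M$ such that $\delta$ extends $t$ and $|\delta|_w\le s$. By item 3(b) of Definition~\ref{canonical}, set $P_C(\delta)=P_C(t)$ contains a formula $\phi\in X$. By item 3(a), every state in $O^s_w(t)$ includes $P_C(t)$ and thus contains $\phi$.
\end{proof}

\begin{lemma}\label{escape lemma}
If $\weak{C}{X}{s}\notin w$, then there is a strategy $t\in\Delta^C$ such that for each formula $\phi\in X$ there is a state $u\in O^s_w(t)$ with $\phi\notin u$.
\end{lemma}
\begin{proof}
By~(\ref{weak syntax}), set $\Phi\setminus X$ is a hitting set of $\F(w,C,s)$. The intersection of a nonempty chain of hitting sets is a hitting set, because their intersections with any one member of the family form a finite chain of nonempty sets. Thus, by Zorn's lemma, there is a minimal hitting set $H\subseteq\Phi\setminus X$. Let $t(a)=(H,s(a))$ for each $a\in C$.

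Consider any $\phi\in X$. Then, $H\nvdash\phi$ by Lemma~\ref{closure lemma}. By Lindenbaum's lemma, there is a state $u\supseteq H$ such that $\phi\notin u$. Extend $t$ to the profile
$$
\delta(a)=\begin{cases}(H,s(a)),&\text{if }a\in C,\\(u,s(a)),&\text{otherwise.}\end{cases}
$$
Since $|\delta|_w\le s$, it suffices to show that $(w,\delta,u)\in M$. Item 3(a) of Definition~\ref{canonical} holds because $H\subseteq u$. To verify item 3(b), suppose that $\dil{D}{Y}{r}\in w$ and $|\delta|_w\le r$. The latter means that $s\le r$.

\smallskip\noindent{\em Case I:} $D\subseteq C$. Then, $P_D(\delta)=H$ because $D$ is nonempty. By the Monotonicity axiom, $\weak{C}{Y}{s}\in w$. Therefore, $H$ meets $Y$ by~(\ref{hit}).

\smallskip\noindent{\em Case II:} $D\nsubseteq C$. Then, $P_D(\delta)=u$. The Substitution rule, for the constant function with value $\vee Y$, gives $\dil{D}{\vee Y}{r}\in w$. Hence, $\dil{C}{\vee Y}{r}\in w$ by the No Alternatives axiom, and $\weak{C}{\vee Y}{s}\in w$ by the Monotonicity axiom. Thus, $\vee Y\in H\subseteq u$ by~(\ref{hit}). Therefore, the maximal consistent set $u$ meets $Y$.
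\end{proof}

\begin{lemma}\label{truth lemma}
$w\Vdash\phi$ iff $\phi\in w$, for each state $w$ of the canonical game and each formula $\phi\in\Phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The case of a variable holds by the definition of $\pi$, and the Boolean cases hold because $w$ is a maximal consistent set. Let $\phi$ be $\dil{C}{X}{s}$, and let $\F=\F(w,C,s)$. For each nonempty set $Y\subseteq X$,
\begin{equation}\label{bridge}
Y\text{ is $(w,C,s)$-exhaustive}\quad\text{iff}\quad Y\text{ includes a member of }\F.
\end{equation}
Indeed, given the induction hypothesis for the formulae in $X$, the ``if'' part is Lemma~\ref{force lemma} applied to that member, and the ``only if'' part follows from~(\ref{weak syntax}) and Lemma~\ref{escape lemma}.

\smallskip\noindent$(\Rightarrow):$ Let $w\Vdash\dil{C}{X}{s}$. By~(\ref{bridge}), set $X$ includes some $Z\in\F$, and $Z$ is itself exhaustive. Thus, $Z=X$ by item 4 of Definition~\ref{sat}. Therefore, $\dil{C}{X}{s}\in w$.

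\smallskip\noindent$(\Leftarrow):$ Let $\dil{C}{X}{s}\in w$. Then, $X\in\F$ and, by the Minimality axiom, no proper subset of $X$ is in $\F$. By~(\ref{bridge}), set $X$ is exhaustive and none of its nonempty proper subsets is. Therefore, $w\Vdash\dil{C}{X}{s}$.
\end{proof}

\begin{theorem}[strong completeness]\label{completeness}
Let $\Gamma\subseteq\Phi$ and $\phi\in\Phi$. If $\Gamma\nvdash\phi$, then some state of some game satisfies all formulae of $\Gamma$ and does not satisfy $\phi$.
\end{theorem}
\begin{proof}
By Lindenbaum's lemma, the canonical game has a state $w\supseteq\Gamma$ such that $\phi\notin w$. By Lemma~\ref{truth lemma}, this state is as required.
\end{proof}

\section{Finite Games}

\citet{ny21} conclude with the suggestion that filtration should give weak completeness for finite games and, for rational sacrifice functions, decidability. The game above can be filtered by intersecting its states and pledges with a finite set of formulae.

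\begin{theorem}\label{finite}
If $\phi$ is not a theorem, then it is false in some state of a game with finitely many states and finitely many actions. If $\A$ is finite, then theoremhood is decidable for formulae whose sacrifice functions take only rational or infinite values.
\end{theorem}
\begin{proof}
Let the finite set $\Sigma$ consist of the subformulae of $\phi$ and all formulae $\dil{C}{Z}{s}$ such that $\varnothing\ne Z\subseteq X$ for some subformula $\dil{C}{X}{s}$ of $\phi$. Let $S$ consist of the zero function and the sacrifice functions that occur in $\phi$. The states of the new game are the sets $w\cap\Sigma$, where $w$ is a maximal consistent set. Its actions are the pairs $(P,s)$ with $P\subseteq\Sigma$ and $s\in S$. Such an action has pledge $P$ and costs $s(a)$ to agent $a$ in every state, so the costs are normalized. The valuation and the mechanism are given by the same clauses as in Definition~\ref{canonical}.

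Lemma~\ref{force lemma} holds in the new game, because its proof uses only items 3(a) and 3(b). Next, suppose that $X\subseteq\Sigma$, $s\in S$, and $\weak{C}{X}{s}\notin w$. Take $H$ and, for each formula of $X$, a state $u$ as in the proof of Lemma~\ref{escape lemma}. Let the members of $C$ play $(H\cap\Sigma,s)$ and all other agents play $(u\cap\Sigma,s)$. This profile leads from $w\cap\Sigma$ to $u\cap\Sigma$, because the costs are unchanged and $Y\subseteq\Sigma$ for each $\dil{D}{Y}{r}\in w\cap\Sigma$. Thus, the conclusion of Lemma~\ref{escape lemma} holds in state $w\cap\Sigma$.

The induction of Lemma~\ref{truth lemma} now shows that $w\cap\Sigma\Vdash\psi$ iff $\psi\in w$, for all $\psi\in\Sigma$. Note that its step for $\dil{C}{X}{s}$ applies Lemma~\ref{force lemma} only to formulae $\dil{C}{Z}{s}$ with $Z\subseteq X$, and these are in $\Sigma$. Choosing $w$ such that $\phi\notin w$ proves the first claim.

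By this construction and Theorem~\ref{soundness}, formula $\phi$ is a theorem iff it is valid in all games that have at most $2^{|\Sigma|}$ states, at most $2^{|\Sigma|}|S|$ actions, and costs among the values of the functions in $S$. Under the assumptions of the second claim, there are finitely many such games, up to renaming and the valuation of variables absent from $\phi$. They can be listed and checked effectively.
\end{proof}

\section{Conclusion}

We have proved the soundness and strong completeness theorem of Naumov and Yew by using minimal hitting sets as the pledges of a canonical game. In the completeness argument, Necessitation, Combination, and Substitution make these sets deductively closed. Monotonicity, No Alternatives, and Substitution make them compatible with the dilemmas of other coalitions and of larger limits on sacrifice. Minimality enters only in the last step, which passes from weak dilemmas to dilemmas. Our results concern games with perfect information, and we leave open whether pledges give an equally short argument in the imperfect information setting.

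\begin{thebibliography}{9}

\bibitem[Chen, Ju, and {\AA}gotnes(2026)]{cja26}
Chen, Z.; Ju, F.; and {\AA}gotnes, T. 2026.
Representation theorems for actual and alpha powers over general concurrent game frames without assuming independence of agents.
arXiv:2607.10567.

\bibitem[Ciardelli(2026)]{c26}
Ciardelli, I. 2026.
Inquisitive action logic.
arXiv:2606.31866.

\bibitem[Ciardelli and Roelofsen(2015)]{cr15}
Ciardelli, I.; and Roelofsen, F. 2015.
Inquisitive dynamic epistemic logic.
{\em Synthese} 192(6): 1643--1687.

\bibitem[Davey and Priestley(2002)]{dp02}
Davey, B.~A.; and Priestley, H.~A. 2002.
{\em Introduction to Lattices and Order}. Second edition. Cambridge University Press.

\bibitem[Goranko and Enqvist(2018)]{ge18}
Goranko, V.; and Enqvist, S. 2018.
Socially friendly and group protecting coalition logics.
In {\em Proceedings of the 17th International Conference on Autonomous Agents and Multiagent Systems}, 372--380.

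\bibitem[Naumov and Tao(2019)]{nt19}
Naumov, P.; and Tao, J. 2019.
Blameworthiness in strategic games.
In {\em Proceedings of the 33rd AAAI Conference on Artificial Intelligence}. arXiv:1809.05485.

\bibitem[Naumov and Yew(2019)]{ny19}
Naumov, P.; and Yew, R.-J. 2019.
Ethical dilemmas in strategic games. Full version.
arXiv:1911.00786.

\bibitem[Naumov and Yew(2021)]{ny21}
Naumov, P.; and Yew, R.-J. 2021.
Ethical dilemmas in strategic games.
{\em Proceedings of the AAAI Conference on Artificial Intelligence} 35(13): 11613--11621.

\bibitem[Pauly(2002)]{p02}
Pauly, M. 2002.
A modal logic for coalitional power in games.
{\em Journal of Logic and Computation} 12(1): 149--166.

\end{thebibliography}

\end{document}
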